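\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}

\begin{document}

\title{Subspace RIP Without Near-Isometry:\\ The Optimal Dimension for Heavy-Tailed Random Projections}
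\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix has the subspace Restricted Isometry Property (RIP) if it approximately preserves the distances between given subspaces. Xu, Li and Gu derived this property from near-isometry on subspaces. For $L$ subspaces of dimension at most $d$, they concluded that $O(Ld)$ rows suffice when the entries are independent with more than four moments. We determine the true number of rows. For independent entries with $p>2$ bounded moments, accuracy $\eps$ and failure probability $\zeta$, it is of order
\[
\frac d\eps+\frac{\log(L/\zeta)}{\eps^2}+\Big(\frac{L}{\zeta\eps^{p/2}}\Big)^{2/(p-2)}.
\]
The cost of heavy tails is thus independent of $d$, and it is governed by the number of subspaces rather than the number of pairs. Near-isometry can require $(Ld)^{2/(p-2)}$ rows, so it cannot explain this bound. We replace it by a deterministic inequality that assumes nothing about the largest singular value. We also find the optimal dimension for the stronger affinity form of the property and the optimal exponent of $L$ for strongly regular rows. For a fixed number of subspaces and i.i.d.\ entries, finite variance is enough for $O(d)$ rows.
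\end{abstract}

\section{Introduction}

This paper studies what heavy tails cost when a random matrix is used to compress a family of subspaces. One large entry of the matrix can stretch a vector in a subspace by a large factor. It need not move that subspace relative to the others. We ask how many of the large entries the subspaces actually notice, and hence how many rows the matrix needs.

\subsection{Background}

When data lie on a union of subspaces, the difficulty of separating them is commonly measured by the affinities between the subspaces \cite{SC}. Li and Gu \cite{LG} and Li, Liu and Gu \cite{LLG} showed that Gaussian matrices nearly preserve affinities and the associated projection Frobenius-norm distances. They called this \emph{subspace RIP}. At fixed accuracy, $O(d+\log L)$ rows suffice for $L$ subspaces of dimension at most $d$.

Xu, Li and Gu \cite{XLG} found a deterministic reason: a matrix that is nearly isometric on the sum of two subspaces nearly preserves their distance. This covers many random ensembles. The individual principal angles are preserved in the same way \cite{JLG}, with distortion controlled by the condition number \cite[Proposition 5.7]{ABSY}.

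One result of \cite{XLG} is much weaker than the others. For strongly regular rows, which include independent entries with more than four moments, their Corollary 4 requires $\mathrm{poly}(1/\eps)\,Ld$ rows. Its proof embeds the sum of all $L$ subspaces, so it gives no compression below the dimension of that sum. Better covariance estimates cannot remove the product $Ld$, because near-isometry itself needs a power of $Ld$ rows (Remark \ref{rem:near}).

\subsection{Our Contribution}

For independent entries with $p>2$ moments, we determine the number of rows needed for subspace RIP up to a constant factor. The result is sharp simultaneously in $d$, $L$, the accuracy and the failure probability (Theorem \ref{thm:main}). At fixed accuracy and failure probability it compares with earlier work as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Property & Number of rows & Moments\\
\midrule
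Subspace RIP, by \cite{XLG} & $O(Ld)$ & $p>4$\\
Near-isometry on every subspace & $\Omega\big(d+(Ld)^{2/(p-2)}\big)$ & $p>2$\\
Subspace RIP, affinity form & $\Theta\big(d+(L\min\{L,d\})^{2/(p-2)}\big)$ & $p>2$\\
Subspace RIP, distance form & $\Theta\big(d+L^{2/(p-2)}\big)$ & $p>2$\\
\bottomrule
\end{tabular}
\end{center}

Both forms of subspace RIP appear in \cite{XLG}. They coincide for subspaces of equal dimension, and then the last line applies. For example, the Student-$t$ matrices with five degrees of freedom that are simulated in \cite{XLG} preserve distances with $O(d+L^{2/3})$ rows. With three degrees of freedom, two subspaces need only $O(d)$ rows, while near-isometry can need $\Omega(d^2)$.

For general strongly regular rows with exponent $\eta>1$, we replace $Ld$ by $d+L^{1/\eta}\operatorname{polylog}L$ and show that the exponent $1/\eta$ is optimal.

\subsection{Notations and Conventions}

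The matrix $\Phi$ is $n\times N$, with rows $n^{-1/2}x_a^\top$ for $a=1,\dots,n$. A random vector $x$ is isotropic if $\E xx^\top=I$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\fro{\cdot}$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order.

Throughout, $\X_1,\dots,\X_L$ are $L\ge2$ distinct nonzero subspaces of $\R^N$, of dimensions $d_1\le\dots\le d_L\le d$. The orthogonal projection onto $\X_i$ is $P_i$, and $\Y_i=\Phi\X_i$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the tail parameters $p,q,\eta,K$ and on an auxiliary integer $k$. Nothing depends on $N$.

\subsection{Organization}

Section \ref{sec:prelim} defines the two forms of subspace RIP. Section \ref{sec:main} states the optimal dimension and the deterministic theorem behind it. Section \ref{sec:random} treats three classes of random matrices, and Section \ref{sec:proof} proves the deterministic statements. Sections \ref{sec:disc}--\ref{sec:conc} discuss related work, applications and open points. The probabilistic estimates and the lower bounds are proved in the appendices.

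\section{Preliminaries}\label{sec:prelim}

\begin{definition}
The \emph{affinity} and the \emph{projection Frobenius-norm distance} are given by
\[
\aff^2(\X_i,\X_j)=\tr(P_iP_j),\qquad
D^2(\X_i,\X_j)=\tfrac12\fro{P_i-P_j}^2=\tfrac{d_i+d_j}2-\aff^2(\X_i,\X_j).
\]
\end{definition}

\begin{definition}\label{def:disc}
For $i<j$, define a scale $\sigma_{ij}$ and a count $M$ in one of two ways:
\[
\begin{array}{lll}
\text{distance form:}&\sigma_{ij}^2=D^2(\X_i,\X_j),&M=L;\\[2pt]
\text{affinity form:}&\sigma_{ij}^2=d_i-\aff^2(\X_i,\X_j),\quad&M=L\min\{L,d\}.
\end{array}
\]
The \emph{discrepancy} $\Delta$ is the least $\eps\ge0$ such that
\[
|\aff^2(\Y_i,\Y_j)-\aff^2(\X_i,\X_j)|\le\eps\sigma_{ij}^2\qquad\text{for all }i<j.
\]
We set $\Delta=\infty$ if $\dim\Y_i<d_i$ for some $i$.
\end{definition}

In the distance form, $\Delta\le\eps$ says that all squared distances are preserved within a factor $1\pm\eps$. When dimensions are preserved, this $\Delta$ is within a factor of two of the discrepancy used in \cite[Section 4]{XLG}. The affinity form is the stronger requirement. A statement that does not name a form holds for both.

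To a pair $i<j$ we attach the matrices
\begin{equation}\label{eq:TG}
T_{ij}=(I-P_j)P_i,\qquad G_{ij}=\tfrac12\big(T_{ij}^\top T_{ij}+T_{ij}T_{ij}^\top\big),\qquad Q_{ij}=G_{ij}/\sigma_{ij}^2.
\end{equation}
If $\sigma_{ij}=0$, then $T_{ij}=0$ and we put $Q_{ij}=0$. All three vanish on $(\X_i+\X_j)^\perp$.

\begin{lemma}\label{lem:G}
We have $\tr G_{ij}=d_i-\aff^2(\X_i,\X_j)$ and $0\preceq G_{ij}\preceq(P_i-P_j)^2$. In particular, $\tr Q_{ij}\le1$.
\end{lemma}

\begin{proof}
Put $T=T_{ij}$ and $H=P_i-P_j$. Direct multiplication gives
\[
H^2P_i=P_i-P_iP_jP_i=T^\top T,\qquad H^2(I-P_j)=TT^\top.
\]
The first identity gives the trace. Both products are symmetric, so $H^2$ commutes with both projections. Hence each product is at most $H^2$.
\end{proof}

The result we start from is the following.

\begin{theorem}[{\cite[Theorem 2]{XLG}}]\label{thm:old}
Let $0<\delta<1/4$. If $|\|\Phi u\|^2-1|<\delta$ for every unit vector $u\in\X_1+\X_2$, then
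\[
|\aff^2(\Y_1,\Y_2)-\aff^2(\X_1,\X_2)|\le C\delta\,\big(d_1-\aff^2(\X_1,\X_2)\big)
\]
with an absolute constant $C$.
\end{theorem}

\section{Main Theorems}\label{sec:main}

\begin{definition}
Let $p>2$ and $K\ge1$. We call $\Phi$ a \emph{$(p,K)$-matrix} if the entries $\xi$ of $\sqrt n\,\Phi$ are independent, have mean zero and variance one, and satisfy $\PP(|\xi|>t)\le Kt^{-p}$ for all $t>0$. When $p=4$ we also require $\E\xi^4\le K$.
\end{definition}

The tail assumptions hold whenever $\E|\xi|^p\le K$.

\begin{theorem}\label{thm:main}
Let $p>2$, $0<\eps\le1/8$ and $0<\zeta\le1/2$. With $M$ as in Definition \ref{def:disc}, put
\[
n_*=\frac d\eps+\frac{\log(L/\zeta)}{\eps^2}+\Big(\frac{M}{\zeta\eps^{p/2}}\Big)^{2/(p-2)}.
\]
\begin{enumerate}
\item[(a)] If $n\ge Cn_*$, then $\PP(\Delta>\eps)\le\zeta$ for every $(p,K)$-matrix and every family of $L$ subspaces of dimension at most $d$.
\item[(b)] Let $\zeta$ be below a small absolute constant, and let $K\ge\max\{2,\E|g|^p\}$, where $g$ is standard Gaussian. Suppose that, for a given $n$, the conclusion of (a) holds for every $N$, every such family, and all i.i.d.\ entries with mean zero, variance one and $\E|\xi|^p\le K$. Then $n\ge cn_*$.
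\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:near}
Part (a) cannot be obtained from Theorem \ref{thm:old}. Let the $\X_i$ be spanned by disjoint sets of $d$ coordinate vectors. Let the entries be i.i.d.\ with $\PP(|\xi|>t)\ge ct^{-p}$ for $t\ge1$. If $\|\Phi u\|^2\le2\|u\|^2$ on each $\X_i$, then $nLd$ entries all satisfy $\xi^2\le2n$. This has probability at most $\exp(-cLd\,n^{1-p/2})$, which tends to zero when $n=o((Ld)^{2/(p-2)})$. The same holds with any constant in place of $2$.
\end{remark}

Two deterministic facts take the place of near-isometry. The first needs only a lower bound on the singular values.

\begin{theorem}\label{thm:det}
Let $A$ be the symmetric operator on $\X=\X_1+\X_2$ defined by $\ip{Au}v=\ip{\Phi u}{\Phi v}$. Suppose that $A\succeq\frac12I$, and put $F=A+A^{-1}-2I$. Then, with $T=T_{12}$ and $G=G_{12}$,
\begin{equation}\label{eq:det}
\Big|\aff^2(\X_1,\X_2)-\aff^2(\Y_1,\Y_2)-\big(\fro{\Phi T}^2-\fro{\Phi T^\top}^2\big)\Big|\le6\tr(FG).
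\end{equation}
\end{theorem}

\begin{remark}
If $\|A-I\|\le\delta\le1/2$, then $0\preceq F\preceq2\delta^2I$. So \eqref{eq:det} gives Theorem \ref{thm:old} with $2\delta+12\delta^2$ in place of $C\delta$. In general, the function $t+t^{-1}-2$ is quadratic near $1$ but grows only linearly. A large eigenvalue of $A$ is therefore charged linearly, and only in proportion to the weight that $G$ gives its eigenvector.
\end{remark}

The second fact is that the matrices $Q_{ij}$, taken together, put substantial weight on only $O(M)$ coordinates.

\begin{lemma}\label{lem:count}
For $l=1,\dots,N$, let $w_l=\max_{i<j}(Q_{ij})_{ll}$. Then $w_l\le1$ and $\sum_lw_l\le2M$.
\end{lemma}

\section{Random Matrices and Large Rows}\label{sec:random}

We first show that the main obstacle to subspace RIP is a single row $x_a$ for which some $x_a^\top Q_{ij}x_a$ is large. The examples then estimate the probability of such a row.

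\begin{definition}
Let $q>1$ and $K\ge1$. An isotropic vector $x$ is \emph{$q$-regular} with constant $K$ if
\begin{equation}\label{eq:reg}
\E\ip xv^2\one\{\|Px\|^2>t\}\le Kt^{1-q}
\end{equation}
for every unit vector $v$, every nonzero orthogonal projection $P$ and every $t\ge K\rank P$. When $q=2$ we also require $\E\ip xv^4\le K$.
\end{definition}

Put $\gamma=(q-1)/2$ if $q\le2$, and $\gamma=\min\{1,q-2\}/2$ if $q>2$. Then $0<\gamma\le1/2$ and $1+\gamma<q$.

\begin{proposition}\label{prop:row}
Let $x_1,\dots,x_n$ be independent and $q$-regular with constant $K$. For every integer $k\ge1$ there is $C_0=C_0(q,K,k)\ge8$ with the following property. Let $0<\eps\le1/8$, $m=\eps n$ and $\theta=nm^{-q}$. If $m\ge C_0d$, then
\begin{equation}\label{eq:row}
\PP(\Delta>C_0\eps)\le\sum_{a=1}^n\PP\Big(\max_{i<j}x_a^\top Q_{ij}x_a>m\Big)+C_0L^2\big(\theta+m^{-\gamma}+e^{-c\eps^2n}\big)^k.
\end{equation}
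\end{proposition}

The proof is in Section \ref{app:row}. The number of pairs appears only in the last term, where we are free to choose the power $k$.

\subsection{Example: Independent Entries}

\begin{lemma}\label{lem:ind}
Let $x=(\xi_1,\dots,\xi_N)$ be one of the vectors $x_a$ of a $(p,K)$-matrix, and let $q=p/2$.
\begin{enumerate}
\item[(i)] If $0\preceq Q\preceq I$ and $t\ge4\max\{1,\tr Q\}$, then for every integer $k\ge1$,
\[
\PP\Big(x^\top Qx>49k^2t,\ \max_lQ_{ll}\xi_l^2\le t\Big)\le Ct^{-\gamma k}.
\]
\item[(ii)] The vector $x$ is $q$-regular with constant $C$. Moreover, $\PP(\|Px\|^2>t)\le Ct^{1-q}$ for every orthogonal projection $P\ne0$ and every $t\ge C\rank P$.
\end{enumerate}
\end{lemma}

This lemma is proved in Section \ref{app:ex}.

\begin{corollary}\label{cor:ind}
Let $\Phi$ be a $(p,K)$-matrix, $0<\eps<1$ and $n\ge Cd/\eps$. Then
\begin{equation}\label{eq:tail}
\PP(\Delta>\eps)\le CMn(\eps n)^{-p/2}+CL^2e^{-c\eps^2n}.
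\end{equation}
\end{corollary}

\begin{proof}
Fix $k\ge2$ with $\gamma k\ge2q$. After replacing $\eps$ by $\eps/C_0$, it suffices to bound the right side of \eqref{eq:row} by $CM\theta+CL^2e^{-c\eps^2n}$. We may assume $M\theta\le1$, and then $L\le m^q$.

Put $t=m/(49k^2)$, which is at least $4$ if the constant in $n\ge Cd/\eps$ is large. Unless $w_l\xi_l^2>t$ for some $l$, the condition on the maximum in Lemma \ref{lem:ind}(i) holds for all the $Q_{ij}$ at once. Since $w_l^q\le w_l$, Lemma \ref{lem:count} gives
\[
\PP\Big(\max_{i<j}x_a^\top Q_{ij}x_a>m\Big)\le K\sum_lw_l^qt^{-q}+CL^2m^{-2q}\le CMm^{-q}.
\]
So the sum in \eqref{eq:row} is at most $CM\theta$. For the last term, note that $L^2\theta^k\le(L\theta)^2\le M\theta$ and $L^2m^{-\gamma k}\le Lm^{-q}\le M\theta$.
\end{proof}

Theorem \ref{thm:main}(a) follows by making each term of \eqref{eq:tail} at most $\zeta/2$. The first term is attained by every law with a tail of order $t^{-p}$, as the next result shows.

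\begin{proposition}\label{prop:low}
Let $\sqrt n\,\Phi$ have i.i.d.\ entries $\xi$ with mean zero and variance one. Let $n\ge4d$ and $0<\eps\le1/2$. The supremum of $\PP(\Delta>\eps)$, over all $N$ and all families of $L$ subspaces of dimension at most $d$, is at least
\[
1-\exp\Big(-cM\min\big\{1,\ n\,\PP(\xi^2>128\eps n+1024)\big\}\Big),
\]
where $c>0$ is an absolute constant.
\end{proposition}

Section \ref{app:low} proves this proposition and Theorem \ref{thm:main}(b).

\subsection{Example: Strongly Regular Rows}

Following \cite{SV}, an isotropic vector $x$ is \emph{strongly regular} with exponent $\eta>1$ and constant $K\ge1$ if every orthogonal projection $P$ satisfies
\begin{equation}\label{eq:SR}
\PP(\|Px\|^2>t)\le Kt^{-\eta}\qquad\text{for }t>K\rank P.
\end{equation}
The coordinates of $x$ may be dependent.

\begin{corollary}\label{cor:SR}
Let the $x_a$ be independent and strongly regular, and let $0<\eps,\zeta<1$. There is $C_1=C_1(\eta,K,\eps,\zeta)$ such that $\PP(\Delta>\eps)\le\zeta$ in the distance form whenever
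\[
n\ge C_1\big(d+L^{1/\eta}(\log L)^{2+2/\eta}\big).
\]
\end{corollary}

The proof is in Section \ref{app:ex}.

\begin{remark}
The exponent $1/\eta$ is optimal. Take i.i.d.\ entries whose tail is of order $t^{-p}$, with $p=2\eta+2$. By Lemma \ref{lem:ind}(ii), the rows satisfy \eqref{eq:SR} for some $K$. Fix $\eps\le1/2$ and suppose that $4\le n=o(L^{1/\eta})$. Proposition \ref{prop:low} with $d=1$ then gives families of $L$ lines for which $\PP(\Delta>\eps)\to1$.
\end{remark}

\subsection{Example: Finite Variance}

For a fixed number of subspaces, no moment beyond the second is needed.

\begin{corollary}\label{cor:two}
Let $\sqrt n\,\Phi$ have i.i.d.\ entries with a fixed law $\mu$ of mean zero and variance one. For every $L$ and all $0<\eps,\zeta<1$ there is $C_2=C_2(\mu,L,\eps,\zeta)$ such that $\PP(\Delta>\eps)\le\zeta$ whenever $n\ge C_2d$.
\end{corollary}

This too is proved in Section \ref{app:ex}.

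\section{Proofs of Theorem \ref{thm:det} and Lemma \ref{lem:count}}\label{sec:proof}

\subsection{An Exact Formula}

For an operator $H$ on $\X$ and a subspace $\W\subset\X$, write $H_\W$ for the compression of $H$ to $\W$. Let $\Z=\X\cap\X_2^\perp$, so that $T$ maps $\X_1$ into $\Z$. If $\Z=0$, then $\X_1\subset\X_2$ and both sides of \eqref{eq:det} vanish. Otherwise put
\[
B=(A_{\X_1})^{-1},\qquad R=\big((A^{-1})_\Z\big)^{-1}.
\]
By block inversion, $R$ is the Schur complement of $A_{\X_2}$ in $A$. Hence for $u\in\X_1$,
\[
\dist^2(\Phi u,\Y_2)=\min_{v\in\X_2}\ip{A(Tu+v)}{Tu+v}=\ip{RTu}{Tu}.
\]
If $(u_i)$ is an orthonormal basis of $\X_1$, then $(\Phi B^{1/2}u_i)$ is an orthonormal basis of $\Y_1$. Summing the squared distances of these vectors to $\Y_2$ gives
\[
d_1-\aff^2(\Y_1,\Y_2)=\tr(BT^\top RT).
\]
Subtracting $d_1-\aff^2(\X_1,\X_2)=\tr(T^\top T)$, we obtain
\begin{align}
\aff^2(\X_1,\X_2)-\aff^2(\Y_1,\Y_2)={}&\tr\big((B-I)T^\top T\big)+\tr\big((R-I)TT^\top\big)\notag\\
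&+\tr\big((B-I)T^\top(R-I)T\big).\label{eq:three}
\end{align}

\subsection{The Remainder}

Let $f(t)=t+t^{-1}-2=(t-1)^2/t$. Then $f(t)=f(1/t)\ge0$ for $t>0$, and $F=f(A)=f(A^{-1})$. For positive definite $H$, block inversion gives $(H_\W)^{-1}\preceq(H^{-1})_\W$, and therefore $f(H_\W)\preceq f(H)_\W$. Applying this to $H=A$ and to $H=A^{-1}$ yields
\begin{equation}\label{eq:jensen}
0\preceq f(B)\preceq F_{\X_1},\qquad0\preceq f(R)\preceq F_\Z.
\end{equation}

Put $\varphi_1=\tr(FT^\top T)$ and $\varphi_2=\tr(FTT^\top)$, so that $\varphi_1+\varphi_2=2\tr(FG)$. By the definition of $f$,
\[
B-I=-(A-I)_{\X_1}+f(B),\qquad R-I=(A-I)_\Z-\big(F_\Z-f(R)\big).
\]
By \eqref{eq:jensen}, the first two terms of \eqref{eq:three} thus add up to
\[
\tr\big((A-I)(TT^\top-T^\top T)\big)=\fro{\Phi T}^2-\fro{\Phi T^\top}^2
\]
plus an error in $[-\varphi_2,\varphi_1]$.

For the third term we use the scalar inequality
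\begin{equation}\label{eq:scalar}
|b-1|\,|r-1|\le f(b)+2f(r)\qquad(0<b\le2,\ r>0).
\end{equation}
If $r\le2$, the left side equals $\sqrt{br\,f(b)f(r)}$, which is at most $f(b)+f(r)$. If $r>2$, it is at most $r-1\le2f(r)$. This proves \eqref{eq:scalar}.

Choose orthonormal eigenbases $Bu_i=b_iu_i$ and $Rz_j=r_jz_j$. Since $A\succeq\frac12I$, we have $b_i\le2$. The third term of \eqref{eq:three} equals $\sum_{i,j}(b_i-1)(r_j-1)\ip{Tu_i}{z_j}^2$. By \eqref{eq:scalar} and \eqref{eq:jensen}, its absolute value is at most
\[
\tr\big(f(B)T^\top T\big)+2\tr\big(f(R)TT^\top\big)\le\varphi_1+2\varphi_2.
\]
The total error is at most $3(\varphi_1+\varphi_2)$, which proves Theorem \ref{thm:det}.\qed

\subsection{Counting the Coordinates}

The bound $w_l\le1$ follows from $\tr Q_{ij}\le1$.

Consider the distance form. The differences $P_i-P_j$ span a space of matrices of dimension $r\le L-1$. Let $E_1,\dots,E_r$ be an orthonormal basis of it for the Frobenius inner product, and let $e_l$ be the $l$th coordinate vector. Lemma \ref{lem:G} and the Cauchy--Schwarz inequality give
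\[
(Q_{ij})_{ll}\le\frac{2\|(P_i-P_j)e_l\|^2}{\fro{P_i-P_j}^2}\le2\sum_{s=1}^r\|E_se_l\|^2.
\]
The right side does not depend on the pair, and its sum over $l$ is $2r\le2L$.

In the affinity form, $\sum_lw_l\le\sum_{i<j}\tr Q_{ij}\le L^2$. Also, each $Q_{ij}$ is at most the orthogonal projection onto $\X_1+\dots+\X_L$, whose trace is at most $Ld$. This proves Lemma \ref{lem:count}.\qed

\section{Discussions}\label{sec:disc}

The third term of $n_*$ has a simple explanation. A given column of $\Phi$ contains an entry with $\xi^2>\eps n$ with probability about $n(\eps n)^{-p/2}$. Near-isometry on all the subspaces can be ruined by any of $Ld$ columns. By Theorem \ref{thm:det}, the distance between one pair is sensitive to a set of columns of total weight $O(1)$. A union bound over pairs would count $L^2$ columns and give $L^{4/(p-2)}$ rows. Lemma \ref{lem:count} brings the count down to $O(L)$. The affinity form also measures how far a small subspace sticks out of a larger one. Such residuals can point along order $L\min\{L,d\}$ different coordinates.

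Several ideas used here come from other work. That the smallest singular value withstands heavy tails better than the largest is shown in \cite{SV,KM,Oli}. Step 1 of Section \ref{app:row} is a standard argument of that kind. Basing sketching guarantees on injectivity alone is the idea behind oblivious subspace injections \cite{CEMT}. Townsend and Wang \cite{TW} show that it does not by itself give relative error for least squares. In our setting the additional input is control of the weighted traces in \eqref{eq:det}. Dependence on $\eps^{-1}$ in place of $\eps^{-2}$ is familiar from sketched regression \cite{Sar} and from the preservation of volumes \cite{MZ}. Lemma \ref{lem:count} applies the usual leverage-score bound \cite{Mah} to the span of the projections. The principle that a heavy-tailed sum deviates through one large term is classical \cite{Nag,HJ}.

Earlier results on heavy-tailed embeddings concern lengths of vectors. Tikhomirov \cite{Tik} estimates sample covariance matrices in operator norm, so any use of such estimates through Theorem \ref{thm:old} is subject to Remark \ref{rem:near}. Oymak and Tropp \cite{OT} treat restricted minimum singular values with more than four moments. Bartl and Mendelson \cite{BM} obtain almost Gaussian distortion under a logarithmically growing number of moments. We know of no earlier bound for subspace RIP, under a fixed number of moments, in which the cost of the tails is independent of $d$.

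\section{Applications}\label{sec:app}

The results apply to procedures that see the subspaces only through their distances. Consider a query subspace and a database of $L$ subspaces, all chosen independently of a $(p,K)$-matrix $\Phi$. By Theorem \ref{thm:main}(a), with probability at least $1-\zeta$ the nearest neighbor after compression is a $\sqrt{(1+\eps)/(1-\eps)}$-approximate nearest neighbor before compression. For fixed $\eps$ and $\zeta$, this takes $O(d+L^{2/(p-2)})$ rows.

For subspaces of a common dimension $d$, the same number of rows gives
\[
\aff^2(\Y_i,\Y_j)\le(1-\eps)\aff^2(\X_i,\X_j)+\eps d.
\]
This is the affinity bound that enters the clustering and detection guarantees in \cite[Section 7]{XLG}. Such guarantees also involve the distribution of the data within each subspace. Without near-isometry that distribution may be distorted, and it needs a separate analysis.

\section{Conclusion}\label{sec:conc}

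We have determined the optimal dimension for subspace RIP for independent entries with $p>2$ moments. It can be polynomially smaller than the dimension needed for near-isometry, and it differs between the two forms of the property. For strongly regular rows we have found the exponent of $L$. Whether the logarithmic factor in Corollary \ref{cor:SR} is necessary remains open.

\section{Appendix: Regular Rows}\label{app:row}

\subsection{Sums of Independent Variables}

Let $U_1,\dots,U_J$ be independent, with partial sums $S_l$. We use three classical inequalities.
\begin{itemize}
\item The maximal inequality \cite[Proposition 1.1.1]{KW}: for vectors in a finite-dimensional normed space, $\PP(\max_l\|S_l\|>3t)\le3\max_l\PP(\|S_l\|>t)$.
\item The von Bahr--Esseen inequality \cite{BE}: for centered real variables and $1\le s\le2$, we have $\E|S_J|^s\le2\sum_j\E|U_j|^s$.
\item The Fuk--Nagaev inequality \cite[Corollary 1.8]{Nag}: for centered real variables and $s>2$,
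\[
\PP(|S_J|>t)\le C_st^{-s}\sum_j\E|U_j|^s+2\exp\Big(-c_st^2\Big/\sum_j\E U_j^2\Big).
\]
\end{itemize}
We also use the following form of Hoffmann-J{\o}rgensen's argument \cite{HJ}.

\begin{lemma}\label{lem:HJ}
For every $t>0$ and every integer $k\ge1$,
\[
\PP\Big(\|S_J\|>7kt,\ \max_j\|U_j\|\le t\Big)\le\Big(3\max_l\PP(\|S_l\|>t)\Big)^k.
\]
\end{lemma}

\begin{proof}
Let $\tau_0=0$ and $S_0=0$. Let $\tau_{i+1}$ be the first $l>\tau_i$ with $\|S_l-S_{\tau_i}\|>6t$, or $\infty$ if there is none. By independence,
\[
\PP(\tau_{i+1}<\infty\mid\tau_i=j)=\PP\Big(\max_{l>j}\|S_l-S_j\|>6t\Big)\le\PP\Big(\max_l\|S_l\|>3t\Big).
\]
By the maximal inequality, $\PP(\tau_k<\infty)$ is at most the claimed bound. If $\tau_k=\infty$ and all $\|U_j\|\le t$, then $\|S_J\|\le7(k-1)t+6t$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:row}}

Put $\beta=\theta+m^{-\gamma}+e^{-c\eps^2n}$. We may assume $\theta\le1/K$, since otherwise \eqref{eq:row} is trivial for large $C_0$.

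Fix one pair, and let $\X$ be the sum of its two subspaces. Write $T,Q$ for its matrices in \eqref{eq:TG}, and $A,F$ for its operators in Theorem \ref{thm:det}. Put $W_a=x_a^\top Qx_a$. We show that, outside an event of probability $C\beta^k$, the condition $\max_aW_a\le m$ implies that $\Phi$ is injective on $\X$ and changes the squared affinity by at most $C\eps\sigma_{ij}^2$. A union bound over these exceptional events then gives \eqref{eq:row}.

Taking $P=vv^\top$ in \eqref{eq:reg} shows that $\E(\ip{x_a}v^2-t)_+\le Kt^{1-q}$ for $t\ge K$. The matrix $Q$ is a convex combination of $0$ and projections $vv^\top$. By convexity, $\E(W_a-t)_+$ obeys the same bound. Hence
\begin{equation}\label{eq:W}
\E W_a\le1,\qquad\PP(W_a>t)\le Ct^{-q}\quad(t>0),\qquad\E W_a^{1+\gamma}\le C.
\end{equation}
If $q=2$, convexity also gives $\E W_a^2\le K$. These bounds hold equally for $\ip{x_a}v^2$ with $v$ a unit vector.

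Let $y_a$ be the orthogonal projection of $x_a$ onto $\X$, so that $A=\frac1n\sum_ay_ay_a^\top$. Define
\[
\tilde y_a=y_a\one\{\|y_a\|^2\le m\},\qquad\tilde A=\frac1n\sum_a\tilde y_a\tilde y_a^\top\preceq A.
\]
Since $\dim\X\le2d$, we may apply \eqref{eq:reg} with $t=m$. As $Km^{1-q}=K\theta\eps\le\eps$, it gives
\begin{equation}\label{eq:bias}
0\preceq I-\E\tilde A\preceq\eps I.
\end{equation}

Suppose that $\tilde A\succeq\frac12I$. Then
\[
A^{-1}\preceq\tilde A^{-1}=2I-\tilde A+(\tilde A-I)^2\tilde A^{-1},
\]
so $F\preceq A-\tilde A+2(\tilde A-I)^2$. By Theorem \ref{thm:det}, the change in squared affinity is then at most $\sigma_{ij}^2$ times
\begin{equation}\label{eq:master}
\frac2n\Big|\sum_aV_a\Big|+\frac6n\sum_aV_a'+12\,\fro{(\tilde A-I)Q^{1/2}}^2,
\end{equation}
where
\[
V_a=\frac{\|T^\top x_a\|^2-\|Tx_a\|^2}{2\sigma_{ij}^2},\qquad V_a'=W_a\one\{\|y_a\|^2>m\}.
\]
We take $V_a=0$ if $\sigma_{ij}=0$. Note that $|V_a|\le W_a$, $0\le V_a'\le W_a$ and $\E V_a=0$. By \eqref{eq:bias}, $\frac1n\sum_a\E V_a'\le\eps$.

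\paragraph{Step 1: the smallest eigenvalue.}
Choose $\tau\ge K$ with $K\tau^{1-q}\le1/8$, and let $\phi(s)=\min\{s^2,\tau\}$. For unit $v\in\X$, the bounds \eqref{eq:reg} and \eqref{eq:bias} give $\frac1n\sum_a\E\phi(\ip{\tilde y_a}v)\ge3/4$. Set
\[
\Xi=\sup_{v\in\X,\ \|v\|=1}\frac1n\sum_a\big(\E\phi(\ip{\tilde y_a}v)-\phi(\ip{\tilde y_a}v)\big).
\]
The function $\phi$ is $2\sqrt\tau$-Lipschitz. With independent random signs $\epsilon_a$, symmetrization and contraction \cite[Chapter 11]{BLM} give
\[
\E\Xi\le\frac{4\sqrt\tau}n\,\E\Big\|\sum_a\epsilon_a\tilde y_a\Big\|\le4\sqrt{\frac{2d\tau}n}\le\frac18
\]
when $C_0$ is large. Changing one row changes $\Xi$ by at most $\tau/n$. By the bounded differences inequality, $\PP(\Xi>1/4)\le e^{-n/(32\tau^2)}$. Thus $\tilde A\succeq\frac12I$, and $\Phi$ is injective on $\X$, outside an event of probability $e^{-cn}\le Cm^{-\gamma k}$.

\paragraph{Step 2: the two scalar sums.}
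Let $S_l=\sum_{a\le l}(V_a-\E V_a)$. We use only that $|V_a|\le W_a$, so the argument also applies to $V_a'$. We claim that
\[
\PP(|S_l|>2m)\le C\beta\qquad\text{for every }l\le n.
\]

If $q<2$, split $V_a$ according to whether $W_a\le m$. By \eqref{eq:W}, the centered sum of the small parts has variance at most $Cnm^{2-q}$. The centered sum of the large parts has mean absolute value at most $Cnm^{1-q}$. The inequalities of Chebyshev and Markov give the bound $C\theta$.

If $q=2$, Chebyshev's inequality gives $Cn/m^2=C\theta$.

If $q>2$, the Fuk--Nagaev inequality with $s=2+\gamma<q$ gives $Cnm^{-2-\gamma}+2e^{-cm^2/n}$. Since $m^2/n=\eps^2n$, this is at most $C\beta$ when $n\le m^2$. When $n>m^2$, we have $\beta\ge e^{-c}$ and the claim is trivial.

On the event $\max_aW_a\le m$, the centered summands are at most $m+1\le2m$ in absolute value. Apply Lemma \ref{lem:HJ} with $t=2m$. Outside an event of probability $C\beta^k$, the condition $\max_aW_a\le m$ implies
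\[
\frac1n\Big|\sum_aV_a\Big|\le14k\eps,\qquad\frac1n\sum_aV_a'\le(14k+1)\eps.
\]

\paragraph{Step 3: the quadratic term.}
Put $\tilde W_a=\tilde y_a^\top Q\tilde y_a\le m$, and define
\[
Z_a=\tilde y_a\tilde y_a^\top Q^{1/2},\qquad\bar Z_a=Z_a-\E Z_a,\qquad S_l=\sum_{a\le l}\bar Z_a.
\]
Then $\fro{Z_a}^2=\|\tilde y_a\|^2\tilde W_a\le m\tilde W_a\le m^2$. By \eqref{eq:W}, for unit $v\in\X$,
\begin{equation}\label{eq:fourth}
\E\tilde W_a^2\le Cm^{1-\gamma},\qquad\E\ip{\tilde y_a}v^4\le Cm^{1-\gamma}.
\end{equation}
Expand
\[
\fro{S_l}^2=\sum_{a\le l}\fro{\bar Z_a}^2+\sum_{\substack{a,b\le l\\a\ne b}}\ip{\bar Z_a}{\bar Z_b}.
\]
The first sum has mean at most $nm$. Its variance is at most $16\sum_a\E\fro{Z_a}^4\le Cnm^{3-\gamma}\le Cn^2m^{2-\gamma}$.

The second sum has second moment $2\sum_{a\ne b}\E\ip{\bar Z_a}{\bar Z_b}^2$. Each term is the trace of a product of two covariance operators, and a covariance operator is at most the uncentered second-moment operator. Hence, with $\Gamma_a=\E\,\tilde W_a\tilde y_a\tilde y_a^\top$,
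\[
\E\ip{\bar Z_a}{\bar Z_b}^2\le\E\ip{Z_a}{Z_b}^2=\E\ip{\tilde y_a}{\tilde y_b}^2(\tilde y_a^\top Q\tilde y_b)^2\le\E\ip{\tilde y_a}{\tilde y_b}^2\tilde W_a\tilde W_b=\tr(\Gamma_a\Gamma_b).
\]
We have $\tr\Gamma_a\le m$. By \eqref{eq:fourth} and Cauchy--Schwarz, $\|\Gamma_b\|\le Cm^{1-\gamma}$. So this second moment is also at most $Cn^2m^{2-\gamma}$.

Chebyshev's inequality now gives $\PP(\fro{S_l}>2\sqrt{nm})\le Cm^{-\gamma}$ for every $l$. The increments always satisfy $\fro{\bar Z_a}\le2m\le2\sqrt{nm}$. By Lemma \ref{lem:HJ}, $\fro{S_n}\le14k\sqrt{nm}$ outside an event of probability $Cm^{-\gamma k}$. Together with \eqref{eq:bias}, this gives
\[
\fro{(\tilde A-I)Q^{1/2}}\le14k\sqrt\eps+\eps.
\]
The three steps bound \eqref{eq:master} by $C\eps$, as required.\qed

\section{Appendix: The Three Examples}\label{app:ex}

\subsection{Independent Entries}

\begin{proof}[Proof of Lemma \ref{lem:ind}]
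(i) Let $S_l=\sum_{j\le l}\xi_jQ^{1/2}e_j$. With all indices at most $l$,
\begin{equation}\label{eq:split}
\|S_l\|^2=\sum_jQ_{jj}+\sum_jQ_{jj}(\xi_j^2-1)+\sum_{i\ne j}Q_{ij}\xi_i\xi_j,
\end{equation}
where the subscripts here denote entries of $Q$. The first sum is at most $t/4$. By the von Bahr--Esseen inequality, the second has absolute moment of order $1+\gamma$ at most $C\tr Q\le Ct$. The third has second moment at most $2\tr Q^2\le t$. Hence $\PP(\|S_l\|^2>t)\le Ct^{-\gamma}$. Now apply Lemma \ref{lem:HJ} with $\sqrt t$ in place of $t$.

(ii) Fix $k$ with $\gamma^2k/(1+\gamma)\ge q-1$. Let $r=\rank P$ and $t\ge196k^2r$. By (i), the event $\{\|Px\|^2>t\}$ is covered by the events
\[
\mathcal E_l=\{P_{ll}\xi_l^2>t/(49k^2)\},\qquad l=1,\dots,N,
\]
together with one event $\mathcal E_0$ of probability at most $Ct^{-\gamma k}$. Since $P_{ll}\le1$,
\[
\sum_{l\ge1}\PP(\mathcal E_l)\le Crt^{-q}\le Ct^{1-q}.
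\]
This proves the tail bound in (ii).

For $l\ge1$, the event $\mathcal E_l$ depends only on $\xi_l$. All cross terms therefore vanish in the expansion
\[
\E\ip xv^2\one_{\mathcal E_l}=v_l^2\,\E\xi_l^2\one_{\mathcal E_l}+(1-v_l^2)\PP(\mathcal E_l)\le Cv_l^2t^{1-q}+\PP(\mathcal E_l).
\]
The sum over $l\ge1$ is at most $Ct^{1-q}$. Next, \eqref{eq:split} with $Q=vv^\top$ shows that $\E|\ip xv|^{2+2\gamma}\le C$. By H\"older's inequality,
\[
\E\ip xv^2\one_{\mathcal E_0}\le C\,\PP(\mathcal E_0)^{\gamma/(1+\gamma)}\le Ct^{1-q}.
\]
This proves \eqref{eq:reg}. When $p=4$, direct expansion gives $\E\ip xv^4\le K+3$.
\end{proof}

\subsection{Strongly Regular Rows}

Coordinates play no role here, and a sparse graph replaces Lemma \ref{lem:count}. By \cite{ADDJS}, for every integer $s\ge1$, an $L$-point metric space carries a graph with at most $L\lceil L^{1/s}\rceil$ edges in which any two points are joined by a path of length at most $2s+1$ times their distance. With $s=\lceil\log_2L\rceil$, there are at most $2L$ edges and the stretch is $\lambda\le C\log L$.

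\begin{proof}[Proof of Corollary \ref{cor:SR}]
Given $P\ne0$ and a unit vector $v$, let $P'$ project onto the span of $v$ and the range of $P$. The left side of \eqref{eq:reg} is at most $\E\|P'x\|^2\one\{\|P'x\|^2>t\}$. By \eqref{eq:SR}, this is at most $Ct^{1-\eta}$ for $t\ge3K\rank P$. So the rows are $q$-regular with $q=(1+\min\{\eta,2\})/2<2$.

Choose $k$ with $\gamma k>2\eta$, and apply Proposition \ref{prop:row} with $\eps/C_0$ in place of $\eps$. From now on, constants may also depend on $\eps$, so that $m\ge cn$. For large $C_1$ we have $L\le n^\eta$. The last term of \eqref{eq:row} is then at most $Cn^{2\eta-\gamma k}\le\zeta/2$.

Take the graph above for the points $P_i$ under the Frobenius norm. For an edge $e=\{i,j\}$, put
\[
H_e=(P_i-P_j)^2/\fro{P_i-P_j}^2,
\]
which has trace one. For an arbitrary pair $i<j$, summing along a path gives
\[
\|(P_i-P_j)x\|\le\lambda\fro{P_i-P_j}\max_e(x^\top H_ex)^{1/2}.
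\]
By Lemma \ref{lem:G}, if $x^\top Q_{ij}x>m$ for some pair, then $x^\top H_ex>u:=m/(2\lambda^2)$ for some edge.

Divide the edges into at most $1+2L/r$ batches of size at most $r=\lfloor u/(8K)\rfloor$. Here $r\ge1$ when $C_1$ is large. For one batch, let $S=\sum_eH_e$ and $\bar H=S(I+S)^{-1}$. The function $t/(1+t)$ is operator monotone, so every edge in the batch satisfies
\[
H_e\preceq2H_e(I+H_e)^{-1}\preceq2\bar H.
\]
Also $0\preceq\bar H\preceq I$ and $\tr\bar H\le r$. Hence $\bar H$ is a convex combination of orthogonal projections of rank at most $r$. Convexity and \eqref{eq:SR} give
\[
\PP(x^\top\bar Hx>u/2)\le\frac4u\sup_{\rank P\le r}\E\big(\|Px\|^2-u/4\big)_+\le Cu^{-\eta}.
\]
The sum in \eqref{eq:row} is therefore at most
\[
Cn(1+L/u)u^{-\eta}\le Cn^{1-\eta}(\log L)^{2\eta}+CLn^{-\eta}(\log L)^{2\eta+2}.
\]
Under the assumption on $n$, both terms tend to zero as $C_1\to\infty$, uniformly in $L$.
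\end{proof}

\subsection{Finite Variance}

\begin{proof}[Proof of Corollary \ref{cor:two}]
Split each entry into a bounded centered part and a centered part of arbitrarily small variance. For unit $v$, the first parts contribute to $\ip xv$ a variable with bounded fourth moment, and the second parts one with small variance. So there is a function $\omega(t)\to0$, depending only on $\mu$, such that
\[
\E\ip xv^2\one\{\ip xv^2>t\}\le\omega(t)\qquad\text{for all $N$ and all unit }v.
\]

Since $L$ is fixed, it suffices to treat one pair. We use the notation of Section \ref{app:row}, but truncate at $m=\sqrt{nd}$. Below, $o(1)$ refers to $n/d\to\infty$ and is uniform in the pair.

By Markov's inequality, $\|I-\E\tilde A\|\le\omega(t)+2td/m$ for every $t$, so this norm is $o(1)$. Step 1, with $\tau$ chosen so that $\omega(\tau)\le1/8$, gives $\tilde A\succeq\frac12I$ with probability $1-o(1)$.

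It remains to check that each term of \eqref{eq:master} has expectation $o(1)$. Convexity gives $\E(W_a-t)_+\le\omega(t)$. Clipping $V_a$ at $\pm t$ then yields $\E|\frac1n\sum_aV_a|\le t/\sqrt n+2\omega(t)$ for every $t$. Next, $\frac1n\sum_a\E V_a'\le\|I-\E\tilde A\|$. Finally,
\[
\E\fro{(\tilde A-I)Q^{1/2}}^2\le m/n+\|I-\E\tilde A\|^2=o(1).\qedhere
\]
\end{proof}

\section{Appendix: Lower Bounds}\label{app:low}

\subsection{The Family of Subspaces}

Let $h,J\ge1$. Take distinct coordinate vectors $f_i$ and $e_{ij}$, for $i\le h$ and $j\le J$. For $s>0$, the family consists of the lines $\spn\{f_i\}$ and the subspaces
\[
\W=\spn\{f_1,\dots,f_h\},\qquad\Z_j=\spn\{f_i+se_{ij}:i\le h\}\quad(j\le J).
\]
In the distance form, take $h=1$ and $J=L-1$. The family then consists of $L$ lines, for which the two forms of $\Delta$ agree. Make the same choice in the affinity form if $d=1$ or $L\le5$. Otherwise take $h=\min\{d,\lfloor L/3\rfloor\}$ and $J=L-h-1$. In every case there are $L$ subspaces, and $hJ\ge cM$ with an absolute constant $c$.

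Condition on the columns $\Phi f_i$. If they are dependent, then $\Delta=\infty$. Otherwise, let $\Pi$ be the orthogonal projection onto $(\Phi\W)^\perp$. We have
\[
\dist^2(f_i,\Z_j)=\frac{s^2}{1+s^2},\qquad\dist(\Phi f_i,\Phi\Z_j)=s\dist(\Phi e_{ij},\Phi\Z_j).
\]
As $s\to0$, the subspace $\Phi\Z_j$ tends to $\Phi\W$. Therefore
\[
\frac{1-\aff^2(\spn\{\Phi f_i\},\Phi\Z_j)}{1-\aff^2(\spn\{f_i\},\Z_j)}\longrightarrow\frac{\|\Pi\Phi e_{ij}\|^2}{\|\Phi f_i\|^2}.
\]
These $hJ$ limits are conditionally independent.

Let $z,z'\in\R^n$ be independent vectors with i.i.d.\ entries $\xi$. Let $\kappa$ be any number such that
\begin{equation}\label{eq:kappa}
\PP\big(\|\Pi z\|^2>(1+4\eps)\|\Pi z'\|^2\big)\ge\kappa
\end{equation}
for every orthogonal projection $\Pi$ of rank $n-h$. For $\eps\le1/2$, two numbers in $[1-\eps,1+\eps]$ have ratio at most $1+4\eps$. Comparing each limit with an independent copy, we see that it falls outside this interval with conditional probability at least $\kappa/2$. By Fatou's lemma,
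\begin{equation}\label{eq:low}
\liminf_{s\to0}\PP(\Delta>\eps)\ge1-\exp(-hJ\kappa/2).
\end{equation}

\subsection{Proof of Proposition \ref{prop:low}}

Put $u=128\eps n+1024$ and $\pi=\PP(\xi^2>u)$, and assume $\pi>0$. Since $\sum_a(1-\Pi_{aa})=h\le n/4$, there are $n'\ge n/2$ indices $a$ with $\Pi_{aa}\ge1/2$.

Fix such an index. Let $\hat z,\hat z'$ be $z,z'$ with the $a$th entry replaced by zero. Let $\mathcal E_a$ be the event that $z_a^2>u$, that $(z_a')^2\le2$, and that
\[
\|\Pi\hat z'\|^2\le\|\Pi\hat z\|^2,\qquad\|\Pi\hat z'\|^2\le8n,\qquad|(\Pi\hat z)_a|\le4,\qquad|(\Pi\hat z')_a|\le4.
\]
By symmetry and Markov's inequality, the four displayed conditions hold together with probability at least $\frac12-\frac18-\frac2{16}=\frac14$. They are independent of $z_a$ and $z_a'$, so $\PP(\mathcal E_a)\ge\pi/8$.

On $\mathcal E_a$ we have $|z_a|>32$. Hence
\[
\|\Pi z\|^2\ge\|\Pi\hat z\|^2+\tfrac12z_a^2-8|z_a|>\|\Pi\hat z'\|^2+\tfrac u4,\qquad\|\Pi z'\|^2\le\|\Pi\hat z'\|^2+14.
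\]
It follows that
\[
\|\Pi z\|^2-(1+4\eps)\|\Pi z'\|^2>u/4-32\eps n-42>0.
\]
So each $\mathcal E_a$ implies the event in \eqref{eq:kappa}.

We also have $\PP(\mathcal E_a)\le\pi$, and $\PP(\mathcal E_a\cap\mathcal E_b)\le\pi^2$ for $a\ne b$. The second moment method gives
\[
\PP\Big(\bigcup_a\mathcal E_a\Big)\ge\frac{(n'\pi/8)^2}{n'\pi+(n'\pi)^2}\ge\frac{\min\{1,n\pi\}}{256}.
\]
Use this value of $\kappa$ in \eqref{eq:low}.\qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

We bound $n$ below by a constant multiple of each term of $n_*$.

\paragraph{The first term.}
Take Gaussian entries and a family containing two orthogonal $d$-dimensional subspaces. Necessarily $n\ge d$, and the two images are independent and uniformly distributed. Let $U$ be their squared affinity divided by $d$, so that $\Delta\ge U$.

The variable $U$ is an average of $d$ variables, each distributed as the squared length of the projection of a uniform unit vector in $\R^n$ onto $d$ coordinates. Each has mean $d/n$ and second moment $\frac{d(d+2)}{n(n+2)}\le3(d/n)^2$. The Paley--Zygmund inequality gives $\PP(U>d/(2n))\ge1/12$. For $\zeta<1/12$ this forces $n>d/(2\eps)$. In particular, $n>4d$ and $\eps n>1/2$.

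\paragraph{The second term.}
Take Gaussian entries, $h=1$ and $J=L-1$. The event in \eqref{eq:kappa} concerns two standard Gaussian vectors in $\R^{n-1}$. If the variance of the first is changed to $\lambda=1+4\eps$, the event has probability $1/2$. Under the original law, the likelihood ratio of this change has second moment
\[
\big(\lambda(2-\lambda)\big)^{-(n-1)/2}=(1-16\eps^2)^{-(n-1)/2}\le e^{16\eps^2n}.
\]
By Cauchy--Schwarz, we may take $\kappa=\frac14e^{-16\eps^2n}$. Then \eqref{eq:low} gives $(L-1)e^{-16\eps^2n}/8\le2\zeta$. For small $\zeta$, it follows that $n\ge c\eps^{-2}\log(L/\zeta)$.

\paragraph{The third term.}
Let $u=128\eps n+1024$, which is at most $2176\,\eps n$. Let $\xi$ be symmetric, with $\xi^2=2u$ with probability $\pi=(2u)^{-p/2}$, and
\[
\xi^2=\frac{1-2u\pi}{1-\pi}\in(0,1]
\]
otherwise. Then $\E\xi^2=1$ and $\E|\xi|^p\le2$. Proposition \ref{prop:low} gives $cM\min\{1,n\pi\}\le2\zeta$ with an absolute constant $c$. If $\zeta<c/2$, the minimum must be $n\pi$. Thus $Mn(\eps n)^{-p/2}\le C\zeta$, that is,
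\[
n\ge c\Big(\frac M{\zeta\eps^{p/2}}\Big)^{2/(p-2)}.
\]
This completes the proof.\qed

\end{document}
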